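\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Linear Control with General Convex Costs: A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret in online control with convex costs is usually measured against the best linear controller, a benchmark inherited from the quadratic case. We determine how far this benchmark can be from the best nonlinear controller. Consider a linear system with $d$ state and control coordinates, driven by Gaussian, random-sign or spherical disturbances. We show that every nonlinear policy is matched by one static affine controller facing disturbances that are $O(d^{1/4})$ times smaller, on all convex costs at once and up to a small additive error. This factor is optimal up to a constant. The proof gives the sharp form of Pisier's inequality for non-symmetric convex bodies.
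\end{abstract}

\section{Introduction}

We consider the linear dynamical system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t
\end{equation}
and write $z_t=(x_t,u_t)\in\R^d$ for its state and control. Agarwal, Bullins, Hazan, Kakade and Singh \cite{ABHKS} gave an efficient algorithm with regret $\tilde O(\sqrt T)$ on any sequence of convex costs $c_t(z_t)$, relative to the best strongly stable controller $u_t=-Kx_t$. For a fixed quadratic cost and centered i.i.d.\ noise, linear controllers are optimal among all policies. For other convex costs they need not be. The move to convex costs therefore raises a question about the benchmark itself: \emph{how much better can a nonlinear controller be?}

Adding a constant to a cost changes every cost ratio, so we measure the gap in units of disturbance. We let the nonlinear controller face $\beta w_t$ in place of $w_t$, and ask how large $\beta$ must be for linear feedback to catch up. The linear controller may use a constant offset, since a convex cost can favor an operating point other than the origin. There are two obstacles.

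{\bf Challenge 1.} Convex costs need not be symmetric: shortage penalties, soft constraints and largest eigenvalues are not. The natural way to linearize a policy is to regress it on the disturbances. For norms, Pisier's inequality bounds the loss from this step by $O(\log d)$. Without symmetry, the best bound we know of in the literature is of order $d^{1/2}$ \cite{BLPS}.

{\bf Challenge 2.} A policy may use the entire past, and the system may be unstable. We want a memoryless controller, a factor that does not depend on $A$ or $B$, and, since costs are revealed online, a controller that does not depend on the cost.

\paragraph{Our contributions.}
We show that the answer is $\beta=\Theta(d^{1/4})$.
\begin{enumerate}
\item For additive accuracy $\varepsilon$, the factor $\beta=O(d^{1/4}+\operatorname{polylog}(1/\varepsilon))$ suffices, with one controller for all convex costs (Theorem~\ref{thm:main}). Hence the algorithm of \cite{ABHKS} competes with all nonlinear policies of bounded fourth moment that face this handicap (Corollary~\ref{cor:online}).
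\item A factor $\Omega(d^{1/4})$ is necessary, even for disturbance-action policies (Theorem~\ref{thm:lower}). The hard cost is the square of a largest eigenvalue. In contrast, a logarithmic factor suffices for every cost computed by a linear program of polynomial size.
\item For convex costs that are homogeneous of degree two, with asymmetry up to $\exp(d^{1/68})$, no handicap or additive error is needed. The worst ratio between the best affine cost and the optimal cost is $\Theta(\sqrt d)$ (Corollary~\ref{cor:ratio}).
\item For mean-zero functions and centered convex bodies in $\R^d$, the best constant in Pisier's inequality is $\Theta(d^{1/4})$, with no logarithmic factor (Corollary~\ref{cor:pisier}).
\end{enumerate}
All the upper bounds come from one inequality for nonnegative kernels of low rank (Theorem~\ref{thm:kernel}).

\section{Related Work}

\paragraph{Benchmarks in Online Control:}
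Cohen et al.\ \cite{Cohen} introduced strong stability and competed with linear controllers under stochastic noise and changing quadratic costs. We use their method of extracting a strongly stable gain from a steady-state covariance. The benchmark of \cite{ABHKS} has since been enlarged to linear dynamic controllers \cite{SSH} and to general classes of policies that can be simulated, with regret depending on the size of the class \cite{Xu}. Hebbar and Langbort \cite{HL} question the linear benchmark for non-quadratic costs and propose a different one. Goel and Hassibi \cite{GH} compare linear controllers with the offline optimum for quadratic costs. We instead bound the distance between the linear benchmark and the best causal policy.

\paragraph{Affine Policies:}
Affine policies are optimal for certain one-dimensional robust problems \cite{BIP} and in distributionally robust linear quadratic control \cite{TIKK}. Their suboptimality on a given constrained quadratic problem can be estimated numerically \cite{HGK}. For two-stage robust covering problems, Bertsimas and Goyal \cite{BG} show that the worst-case loss is about the square root of the dimension. We are not aware of a tight published bound for stochastic control with general convex costs.

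\paragraph{Pisier's Inequality:}
For functions with values in a $d$-dimensional normed space, projection onto the linear part has norm $O(\log d)$ \cite{Pisier}, and this is sharp \cite{Bourgain}; see \cite{IRRRY} for an exposition. For non-symmetric bodies, Banaszczyk, Litvak, Pajor and Szarek \cite{BLPS} obtain a substitute of the order of the square root of the Banach--Mazur distance to the ball, which is $\sqrt d$ in the worst case. Lemma~\ref{lem:expand} follows their idea of using a one-sided bound to first order. The main geometric application, the $MM^*$ estimate, has since been improved by other methods, down to logarithmic factors \cite{Rudelson,BK,Bizeul}. Our result concerns the projection itself, whose norm really is polynomial. The new part is the upper bound; the matching example is elementary.

\paragraph{Hypercontractivity and Slack Matrices:}
Lemma~\ref{lem:level} is the standard level-$k$ inequality, and removing influential directions is a standard device \cite{OD}. Our treatment of linear programs uses Yannakakis's factorization of slack matrices \cite{Yannakakis}. Fawzi \cite{Fawzi} combined that factorization with hypercontractivity to rule out small polyhedral approximations of the semidefinite cone. Our main theorem assumes only low ordinary rank, with no nonnegative factorization.

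\section{Problem Setting}

\subsection{Interaction Model}

The state lies in $\R^n$ and starts at $x_0=0$. A \emph{policy} $\pi$ chooses $u_t$ as a measurable function of $t$, the states $x_0,\dots,x_t$, and an independent random seed. An \emph{affine controller} plays $u_t=k-Kx_t$. The costs may be any sequence fixed in advance.

The disturbances are random. Some unpredictability is needed for the question to make sense, because a nonlinear policy chosen in hindsight for a fixed sequence can encode that sequence. For example, with $A=0$, $B=1$ and cost $x^2$, such a policy pays nothing for any $\beta$.

\subsection{Assumptions}

For random vectors, $Y\cx Y'$ means that $\E\phi(Y)\le\E\phi(Y')$ for every convex $\phi$.

\begin{assumption}\label{as:noise}
We have $w_t=\omega(g_t)$, where the $g_t$ are independent standard Gaussian vectors in $\R^n$, $\E[\omega(g)g^\top]=I$, and $\omega(g)\cx\lambda g$ for some $\lambda\ge1$. In particular $\E w_t=0$.
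\end{assumption}

Gaussian noise has $\lambda=1$. Independent signs correspond to $\omega(g)_i=\operatorname{sign}(g_i)/\E|g_i|$, and uniform noise on a sphere to $\omega(g)=ng/(\|g\|\,\E\|g\|)$. These two laws are bounded and satisfy $\omega=\lambda\E[g\mid\omega]$ with $\lambda<2$, so Jensen's inequality gives the assumption. We call these three the \emph{standard laws}. Their invertible linear images are covered by a change of state coordinates.

\begin{assumption}\label{as:cost}
Each cost $c:\R^d\to\R$ is convex, and its subgradients at $z$ have norm at most $G(1+\|z\|)$.
\end{assumption}

A cost has \emph{LP size} $M$ if $c(z)=\min_y\{\ip{e,y}:Rz+Sy\le b\}$ for a system of $M$ inequalities. A \emph{gauge} is a convex function $p$ with $p(az)=ap(z)$ for $a\ge0$ and $p(z)>0$ for $z\ne0$. It has \emph{asymmetry} at most $s\ge1$ if $p(-z)\le s\,p(z)$ for all $z$.

\begin{definition}[\cite{Cohen,ABHKS}]
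A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=H\Theta H^{-1}$ with $\|\Theta\|\le1-\gamma$ and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$.
\end{definition}

\subsection{Benchmark Formulation}

Let $z_t^{\pi,\beta}$ be the trajectory of $\pi$ under the disturbances $\beta w_t$. Its long-run cost is
\[
\bar c(\pi,\beta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,c(z_t^{\pi,\beta}).
\]
For a time-invariant policy with a steady state, this is the expected cost in that state. For $D\ge1$, let $\Pi(\beta,D)$ be the set of policies with $\limsup_T\frac1T\sum_{t<T}\E\|z_t^{\pi,\beta}\|^4\le D^4$. The costs of such a policy vary on the scale $GD^2$, and we measure additive errors in this unit.

\subsection{Proof Techniques and Overview}

\paragraph{Linearizing a policy:}
We view the steady state of $\pi$ as a function $f$ of the past noise. We keep its mean and shrink its linear part by a factor $\alpha$. The result $\ell$ is again a trajectory, for smaller Gaussian noise, and a static controller does at least as well as $\ell$. It remains to compare $\E c(\ell)$ with $\E c(f)$.

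\paragraph{Reduction to a kernel inequality:}
The Bregman divergence of $c$ between $f(g')$ and $\ell(g)$, for independent noise sequences $g$ and $g'$, is a nonnegative kernel of rank at most $d+2$. Normalize it to a probability density. The comparison follows if the mean of $\ip{g,g'}$ under this density is at most $\alpha$ in absolute value.

\paragraph{Two square roots:}
Nonnegativity bounds this mean by roughly the square root of the trace of the kernel's quadratic block. Low rank bounds that trace by about $\sqrt d$ times the block's $L_2$ norm. Hypercontractivity then gives $d^{1/4}$ up to a logarithm. To remove the logarithm, we use nonnegativity again, testing the kernel against the square of a part of its own quadratic block.

\subsection{Roadmap}

Section~\ref{sec:prelim} collects facts about Gaussian space and stationary trajectories. Section~\ref{sec:main} derives the main theorem and its corollaries from two lemmas, proves those lemmas and the kernel inequality, and ends with the lower bound.

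\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For random vectors, $\|f\|_q=(\E\|f\|^q)^{1/q}$. Superscripts $x$ and $u$ select state and control rows. For $r,L\ge1$, define
\[
\Phi(r,L)=\begin{cases}20\,r^{1/4}&\text{if }r\ge(6L)^{64},\\ 18\,L\,r^{1/4}&\text{otherwise.}\end{cases}
\]
Thus $\Phi(r,L)=O(\min\{Lr^{1/4},\ r^{1/4}+L^{17}\})$. We have not optimized the powers of $L$.

\subsection{Gaussian Space}

For a function of independent standard Gaussians $g=(g_i)$, let $P_j$ be the orthogonal projection onto the span of the Hermite polynomials of degree $j$. In particular $P_1f=\sum_i\E[fg_i]\,g_i$. The operator $T_\rho=\sum_j\rho^jP_j$ satisfies $T_\rho f(g)=\E_{g'}f(\rho g+\sqrt{1-\rho^2}g')$, where $g'$ is an independent copy of $g$. We use two standard facts \cite{Janson}.
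\begin{enumerate}
\item \emph{Hypercontractivity.} For $0<\delta\le1$, $\|T_{\sqrt\delta}f\|_2\le\|f\|_{1+\delta}$. A polynomial $f$ of degree four satisfies $\|f\|_3\le4\|f\|_2$.
\item \emph{Product formula.} The map $X\mapsto h_X=(g^\top Xg-\tr X)/\sqrt2$ is an isometry from symmetric matrices, with the Frobenius norm, onto the range of $P_2$. Moreover,
\begin{equation}\label{eq:product}
h_Xh_Y=\ip{X,Y}+R_2(XY)+R_4(X\otimes Y),
\end{equation}
where $R_j$ is a linear map of norm at most $3$ from $j$-tensors into the range of $P_j$. In terms of multiple Wiener integrals, $R_2=2I_2$ and $R_4=I_4/2$, and $\|I_j\|\le\sqrt{j!}$.
\end{enumerate}

A \emph{kernel} is a square-integrable function $N(g,g')$ of two independent standard Gaussian vectors of the same finite dimension. It has rank at most $r$ if $N=\sum_{l\le r}a_l\otimes b_l$, where $(a\otimes b)(g,g')=a(g)b(g')$. We identify it with an operator on $L_2$, with Hilbert--Schmidt norm $\|N\|_2$, operator norm $\|N\|_\op$ and nuclear norm $\|N\|_*$. For $N$ of rank at most $r$,
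\[
|\tr N|\le\|N\|_*\le\sqrt r\,\|N\|_2,\qquad |\E[NQ]|\le\|N\|_*\|Q\|_\op .
\]
The \emph{blocks} $N_{ij}=(P_i\otimes P_j)N$ are mutually orthogonal and also have rank at most $r$.

\subsection{Stationary Trajectories}

Extend the sequence $(g_t)$ to negative times. For a function $f$ of $(g_{-1},g_{-2},\dots)$, let $f_+$ be the same function evaluated at $(g_0,g_{-1},\dots)$.

\begin{definition}
A stationary trajectory at level $\beta$ is an $\R^d$-valued $f\in L_2$ of this form such that
\begin{equation}\label{eq:stat}
f^x_+=[A\ B]f+\beta w_0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stat}
Let $q\in\{2,4\}$ and suppose that $\limsup_T\frac1T\sum_{t<T}\E\|z_t^{\pi,\beta}\|^q\le D^q$. Then there is a stationary trajectory $f$ at level $\beta$ with $\|f\|_q\le D$ and $\E c(f)\le\bar c(\pi,\beta)$ for every convex $c$.
\end{lemma}

The proof is a routine averaging argument and appears in Appendix~\ref{app}.

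\section{Main Result}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose Assumption~\ref{as:noise} holds. Let $0<\varepsilon\le1$ and
\[
\beta\ge\lambda\,\Phi\big(d+2,\log(16/\varepsilon)\big).
\]
For every $\pi\in\Pi(\beta,D)$ there is an affine controller, whose gain is $(D,\gamma)$-strongly stable with $\gamma=1/(2D^2)$, such that its trajectory under \eqref{eq:lds} satisfies
\[
\E\,c(z_t)\le\bar c(\pi,\beta)+\varepsilon GD^2+3GD^4(1-\gamma)^t
\]
for all $t$ and all costs $c$ satisfying Assumption~\ref{as:cost}. For those costs that have LP size $M$, it suffices that $\beta\ge22\lambda\log(16M/\varepsilon)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from Lemma~\ref{lem:stat} with $q=4$. Put $\alpha=\beta/\lambda$ and $\ell=\E f+P_1f/\alpha$. Lemma~\ref{lem:static} gives an affine controller, depending only on $f$ and $\beta$, with
\[
\E c(z_t)\le\E c(\ell)+3GD^4(1-\gamma)^t .
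\]
Lemma~\ref{lem:lin}(a), or (b) for costs of LP size $M$, gives $\E c(\ell)\le\E c(f)+\varepsilon GD^2$. Finally, $\E c(f)\le\bar c(\pi,\beta)$.
\end{proof}

\begin{corollary}[Approximation Ratio]\label{cor:ratio}
Suppose Assumption~\ref{as:noise} holds, and let $c=p^2$ for a gauge $p$ of asymmetry at most $s$. For every policy $\pi$ of finite long-run cost, there is a stabilizing affine controller $\pi'$ with
\[
\bar c(\pi',1)\le4\lambda^2\,\Phi\big(d+2,\log(s+2)\big)^2\;\bar c(\pi,1).
\]
The factor is $O(\lambda^2\sqrt d)$ whenever $s\le\exp(d^{1/68})$.
\end{corollary}

\begin{proof}
Let $\beta=\lambda\Phi(d+2,\log(s+2))$. Multiplying the trajectory of $\pi$ by $\beta$ gives a policy for the disturbances $\beta w_t$ with cost $\beta^2\bar c(\pi,1)$. Since $p$ is positive away from zero, Lemma~\ref{lem:stat} applies with $q=2$ and some $D$. Repeat the preceding proof using Lemma~\ref{lem:lin}(c). The transient term does not affect the long-run cost.
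\end{proof}

For the online statement we use \cite[Theorem 5.1]{ABHKS} in the following form. Suppose that $\|w_t\|\le W$ with $W\ge1$, that the costs satisfy Assumption~\ref{as:cost}, and that one $(\kappa,\gamma)$-strongly stable gain is given. Then, on every disturbance sequence, their algorithm has regret at most $GW^2\sqrt T\operatorname{poly}(\kappa,\gamma^{-1},\|B\|,d,\log T)$ against all $(\kappa,\gamma)$-strongly stable gains.

\begin{corollary}[Online Control]\label{cor:online}
In the setting of Theorem~\ref{thm:main}, suppose also that $\|w_t\|\le W$. Append a constant coordinate to the state and run the algorithm of \cite{ABHKS} with stability parameters $\kappa',1/\gamma'=\operatorname{poly}(D)$. Then
\[
\E\sum_{t<T}c_t(z_t)\le\inf_{\pi\in\Pi(\beta,D)}\sum_{t<T}\bar c_t(\pi,\beta)+\varepsilon GD^2T+GW^2\sqrt T\operatorname{poly}(D,\|B\|,d,\log T).
\]
In particular, $\varepsilon=1/T$ gives excess cost $\tilde O(\sqrt T)$ with $\beta=O(\lambda(d^{1/4}+\log^{17}T))$.
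\end{corollary}

\begin{proof}
The new coordinate has zero dynamics and disturbance $1$, so it equals $1$ from time $1$ onward. Fix $\pi$, and let $k,K,F,m$ be as in the proof of Lemma~\ref{lem:static}. That proof gives $\|F^i\|\le D(1-\gamma)^i$, $\|k\|\le2D^2$ and $\|Bk\|=\|(I-F)m^x\|\le2D^2$.

The gain $(K,-k)$ has closed loop $F'=\left(\begin{smallmatrix}F&Bk\\0&0\end{smallmatrix}\right)$. The matrix $X=\sum_{i\ge0}F'^i(F'^i)^\top$ satisfies $I\preceq X\preceq\operatorname{poly}(D)I$ and $F'XF'^\top=X-I$. Taking $H=X^{1/2}$ shows that this gain is strongly stable with parameters polynomial in $D$. Its trajectory differs from that of the affine controller only through the missing input $k$ at time $0$, which changes the total expected cost by at most $G\operatorname{poly}(D)$. Now add the regret bound to Theorem~\ref{thm:main}, summed over $t$.
\end{proof}

\subsection{Sufficiency of Static Controllers}

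The next lemma applies the covariance argument of \cite{Cohen} to the linear part of a trajectory.

\begin{lemma}\label{lem:static}
Let $f$ be a stationary trajectory at level $\beta\ge\lambda$ with $\|f\|_2\le D$, and let $\ell=\E f+(\lambda/\beta)P_1f$. Put $\gamma=1/(2D^2)$. There is an affine controller with a $(D,\gamma)$-strongly stable gain such that $\E c(z_t)\le\E c(\ell)+3GD^4(1-\gamma)^t$ for all $t$ and all $c$ satisfying Assumption~\ref{as:cost}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $m=\E f$, $\Psi_i=\E[fg_{-i}^\top]/\beta$ and $\Sigma=\sum_{i\ge1}\Psi_i\Psi_i^\top$. Then $\ell\sim\mathcal N(m,\lambda^2\Sigma)$, and Bessel's inequality gives $\tr\Sigma\le D^2$ and $\|\ell\|_2\le D$. Taking the mean of \eqref{eq:stat}, and its correlations with $g_0$ and $g_{-i}$, we obtain
\[
m^x=[A\ B]m,\qquad\Psi_1^x=I,\qquad\Psi^x_{i+1}=[A\ B]\Psi_i .
\]
Hence $\Sigma_{xx}=I+[A\ B]\Sigma[A\ B]^\top$. Define
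\[
K=-\Sigma_{ux}\Sigma_{xx}^{-1},\qquad k=m^u+Km^x,\qquad F=A-BK,\qquad C=\begin{pmatrix}I\\-K\end{pmatrix}.
\]
The Schur complement of $\Sigma_{xx}$ in $\Sigma$ is positive semidefinite, so
\begin{equation}\label{eq:lyap}
C\Sigma_{xx}C^\top\preceq\Sigma,\qquad I+F\Sigma_{xx}F^\top\preceq\Sigma_{xx}\preceq D^2I .
\end{equation}
With $H=\Sigma_{xx}^{1/2}$, this gives $\|H^{-1}FH\|\le\sqrt{1-D^{-2}}\le1-\gamma$, $\|H^{-1}\|\le1$ and $\|CH\|\le D$. Therefore $K$ is $(D,\gamma)$-strongly stable and $\|CF^t\|\le D(1-\gamma)^t$.

The trajectory of the controller is $z_t=\hat z_t-\delta_t$, where
\[
\hat z_t=m+\sum_{i<t}CF^iw_{t-1-i},\qquad\delta_t=CF^tm^x .
\]
Replace the independent $w_j$ by $\lambda g_j$, one at a time. Each replacement increases $\hat z_t$ in the convex order. The resulting Gaussian has mean $m$, and by \eqref{eq:lyap} its covariance is at most $\lambda^2\Sigma$. Adding an independent centered Gaussian turns it into a copy of $\ell$. Thus $\hat z_t\cx\ell$, and in particular $\E\|\hat z_t\|\le D$. Since $\|\delta_t\|\le D^2(1-\gamma)^t$,
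\[
\E c(z_t)\le\E c(\hat z_t)+G(1+D+D^2)\|\delta_t\|\le\E c(\ell)+3GD^4(1-\gamma)^t.\qedhere
\]
\end{proof}

\subsection{Linearization}

\begin{lemma}\label{lem:lin}
Let $f\in L_2$ be an $\R^d$-valued function of countably many independent standard Gaussians, and let $\ell=\E f+P_1f/\alpha$. In (a) and (b), assume that $\|f\|_4\le D$ with $D\ge1$, that $0<\varepsilon\le1$, and that $c$ satisfies Assumption~\ref{as:cost}.
\begin{enumerate}
\item[(a)] If $\alpha\ge\Phi(d+2,\log(16/\varepsilon))$, then $\E c(\ell)\le\E c(f)+\varepsilon GD^2$.
\item[(b)] The same holds if $c$ has LP size $M$ and $\alpha\ge22\log(16M/\varepsilon)$.
\item[(c)] If $p$ is a gauge of asymmetry at most $s$ and $\alpha\ge\Phi(d+2,\log(s+2))$, then $\|p(\ell)\|_2\le2\|p(f)\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Replace $f$ by its conditional expectation given the first $j$ Gaussians. This does not increase $\|f\|_4$ or the right-hand sides, and the corresponding $\ell$ converges in $L_2$ as $j\to\infty$. We may therefore assume that $g$ is finite-dimensional.

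(a) Choose a measurable subgradient $\xi(g)\in\partial c(\ell(g))$, and set
\[
\Delta(g,g')=c(f(g'))-c(\ell(g))-\ip{\xi(g),f(g')-\ell(g)}\ge0,\qquad N=\Delta+\varepsilon GD^2 .
\]
The kernel $N$ is the sum of a function of $g$, a function of $g'$, and $d$ products. Its rank is therefore at most $d+2$.

Let $Y=\|f(g')\|+\|\ell(g)\|$. Convexity and Assumption~\ref{as:cost} give $\Delta\le G(2+Y)Y$. Since $P_1f$ is Gaussian, $\|\ell\|_4\le D+3^{1/4}D/\alpha\le2D$. Hence $\|Y\|_4\le3D$ and $\|\Delta\|_2\le15GD^2$, so that $\|N\|_2\le(16/\varepsilon)\E N$.

Put $a=\E\ip{\xi(g),P_1f(g)}$. Since $g$ and $g'$ are independent and centered,
\begin{equation}\label{eq:moments}
\E[N\ip{g,g'}]=-a,\qquad\E N=\E c(f)-\E c(\ell)+\frac a\alpha+\varepsilon GD^2 .
\end{equation}
Theorem~\ref{thm:kernel} gives $a/\alpha\le\E N$. Substituting in \eqref{eq:moments} proves (a).

(b) By duality, $c(z)=\max\{\ip{\mu,Rz-b}:\mu\ge0,\ S^\top\mu=-e\}$. Choose measurably a dual optimum $\mu(g)$ at $\ell(g)$ and a primal optimum $y(g')$ at $f(g')$. With the subgradient $\xi=R^\top\mu$,
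\[
\Delta(g,g')=\sum_{j\le M}\mu_j(g)\,\big(b-Rf(g')-Sy(g')\big)_j .
\]
Each summand has rank at most one and lies between $0$ and $\Delta$. Add $\varepsilon GD^2/M$ to each summand and apply Theorem~\ref{thm:kernel} with $r=2$ and $L=\log(16M/\varepsilon)$. Since $\Phi(2,L)\le22L$, summing over $j$ again gives $a/\alpha\le\E N$.

(c) Let $\nu=\|p(\ell)\|_2\|p(f)\|_2$, which we may assume is positive. Let $\xi(g)$ be $p(\ell(g))$ times a subgradient of $p$ at $\ell(g)$. Then $\ip{\xi,z}\le p(\ell)p(z)$ for all $z$, with equality at $z=\ell$. The kernel
\[
N=p(\ell(g))\,p(f(g'))-\ip{\xi(g),f(g')}+\nu
\]
has rank at most $d+2$ and satisfies $\nu\le N\le(1+s)p(\ell(g))p(f(g'))+\nu$. Hence $\|N\|_2\le(s+2)\E N$. With $a=\E\ip{\xi,P_1f}$, we again have $\E[N\ip{g,g'}]=-a$. Theorem~\ref{thm:kernel} gives
\[
\frac a\alpha\le\E N\le2\nu-\E\ip{\xi,\E f}=2\nu-\|p(\ell)\|_2^2+\frac a\alpha .\qedhere
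\]
\end{proof}

\subsection{Nonnegative Kernels of Low Rank}

\begin{theorem}\label{thm:kernel}
Let $N\ge0$ be a kernel of rank at most $r$ with $\|N\|_2\le e^L\,\E N$, where $L\ge1$. Then
\[
\big|\E[N(g,g')\ip{g,g'}]\big|\le\Phi(r,L)\,\E N .
\]
\end{theorem}

We prove three lemmas first. Throughout, $N$ satisfies these hypotheses and is normalized so that $\E N=1$. We write $\Lambda=6L$ and $t_j=\tr N_{jj}$. If $N=\sum_la_l\otimes b_l$, then $t_j=\sum_l\E[(P_ja_l)(P_jb_l)]$. In particular, $t_0=1$ and $t_1=\E[N\ip{g,g'}]$.

\subsubsection{Bounding the Linear Block}

\begin{lemma}\label{lem:level}
If $i+j\ge2$, then $\|N_{ij}\|_2\le\Lambda^{(i+j)/2}$ and $\|N_{ij}\|_*\le\sqrt r\,\Lambda^{(i+j)/2}$.
\end{lemma}

\begin{proof}
Let $\delta=1/(2L)$. Hypercontractivity in the joint variable $(g,g')$, followed by H\"older's inequality, gives
\[
\delta^{(i+j)/2}\|N_{ij}\|_2\le\|N\|_{1+\delta}\le\|N\|_2^{2\delta/(1+\delta)}\le e\le3^{(i+j)/2}.
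\]
The second claim follows because $N_{ij}$ has rank at most $r$.
\end{proof}

\begin{lemma}\label{lem:expand}
For $0<\rho\le1/(2\Lambda)$, we have $|t_1|\le\rho^{-1}+\rho\|N_{22}\|_*+2\sqrt r\,\Lambda^3\rho^2$.
\end{lemma}

\begin{proof}
For either choice of sign,
\[
0\le\E N\big(g,\pm\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_l\E[a_l\,T_{\pm\rho}b_l]=\sum_{j\ge0}(\pm\rho)^jt_j .
\]
By Lemma~\ref{lem:level}, the terms with $j\ge3$ contribute at most $2\sqrt r(\Lambda\rho)^3$. Choose the sign that makes the linear term $-\rho|t_1|$, and divide by $\rho$.
\end{proof}

\subsubsection{Bounding the Quadratic Block}

Lemma~\ref{lem:level} gives $\|N_{22}\|_*\le\Lambda^2\sqrt r$. We now remove the factor $\Lambda^2$ when no direction is influential. Write the singular value decomposition as $N_{22}=\sum_l\sigma_l\,h_{X_l}\otimes h_{Y_l}$, where $(X_l)$ and $(Y_l)$ are orthonormal families of symmetric matrices. Define the \emph{influence matrices}
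\[
J(N)=\sum_l\sigma_l^2X_l^2,\qquad J'(N)=\sum_l\sigma_l^2Y_l^2 .
\]
Both have trace $\|N_{22}\|_2^2\le\Lambda^4$. If $\partial_v$ is the derivative along $v$ in the first argument, then
\begin{equation}\label{eq:infl}
v^\top J(N)v=\tfrac12\|\partial_vN_{22}\|_2^2 .
\end{equation}
The same identity holds for $J'$ and the second argument.

\begin{lemma}\label{lem:quad}
Suppose $r\ge\Lambda^{64}$ and $J(N),J'(N)\preceq\tau I$, where $\tau=\Lambda^6/\sqrt r$. Then $\|N_{22}\|_*\le66\sqrt r$.
\end{lemma}

\begin{proof}
Let $\theta=\Lambda^{10}/\sqrt r$. Split $N_{22}=Q+Q'$, where $Q$ contains the terms with $\sigma_l\le\theta$. Then
\begin{equation}\label{eq:big}
\|Q'\|_*\le\|N_{22}\|_2^2/\theta\le\Lambda^4/\theta\le\sqrt r .
\end{equation}
It therefore suffices to prove $\|Q\|_2\le65$. Since $N$ is a probability density and $\E[NQ]=\|Q\|_2^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
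\|Q\|_2^4\le\E[NS],\qquad\text{where }S(g,g')=Q(g,g')^2 .
\end{equation}

In the rest of the proof, $l$ and $m$ range over the terms of $Q$. We have
\[
S=\sum_{l,m}\sigma_l\sigma_m\,(h_{X_l}h_{X_m})\otimes(h_{Y_l}h_{Y_m}).
\]
By \eqref{eq:product}, only the blocks $S_{ij}$ with $i,j\in\{0,2,4\}$ can be nonzero. Orthonormality of $(Y_l)$ gives $S_{00}=\|Q\|_2^2$ and
\[
\|S_{20}\|_2\le3\Big\|\sum_l\sigma_l^2X_l^2\Big\|_F\le3\sqrt\tau\,\Lambda^2,\qquad
\|S_{40}\|_2\le3\Big(\sum_l\sigma_l^4\Big)^{1/2}\le3\theta\Lambda^2 .
\]
For the other blocks we bound operator norms. For a matrix $Z$ with $\|Z\|_F\le1$, Bessel's inequality gives
\[
\sum_{l,m}\sigma_l^2\ip{Z,X_lX_m}^2\le\sum_l\sigma_l^2\|X_lZ\|_F^2\le\tau,\qquad
\sum_{l,m}\sigma_m^2\ip{Z,Y_lY_m}^2\le\sum_m\sigma_m^2\|ZY_m\|_F^2\le\tau .
\]
The families $(X_l\otimes X_m)$ and $(Y_l\otimes Y_m)$ are orthonormal. So for a $4$-tensor $Z$ with $\|Z\|_F\le1$,
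\[
\sum_{l,m}\sigma_l^2\ip{Z,X_l\otimes X_m}^2\le\theta^2,\qquad
\sum_{l,m}\sigma_m^2\ip{Z,Y_l\otimes Y_m}^2\le\theta^2 .
\]
Pair $S_{ij}$ with $a\otimes b$ for unit vectors $a,b\in L_2$. The tensors $R_i^*a$ and $R_j^*b$ have norm at most $3$. Cauchy--Schwarz over $(l,m)$, with $\sigma_l$ assigned to the first factor and $\sigma_m$ to the second, gives
\[
\|S_{22}\|_\op\le9\tau,\qquad\|S_{24}\|_\op\le9\theta\sqrt\tau,\qquad\|S_{44}\|_\op\le9\theta^2 .
\]
We combine these estimates with Lemma~\ref{lem:level}, \eqref{eq:big} and $r\ge\Lambda^{64}$:
\begin{align*}
|\E[N_{20}S_{20}]|&\le\Lambda\cdot3\sqrt\tau\,\Lambda^2=3\Lambda^6r^{-1/4}\le3,\\
|\E[N_{40}S_{40}]|&\le\Lambda^2\cdot3\theta\Lambda^2=3\Lambda^{14}r^{-1/2}\le3,\\
|\E[N_{24}S_{24}]|&\le\sqrt r\,\Lambda^3\cdot9\theta\sqrt\tau=9\Lambda^{16}r^{-1/4}\le9,\\
|\E[N_{44}S_{44}]|&\le\sqrt r\,\Lambda^4\cdot9\theta^2=9\Lambda^{24}r^{-1/2}\le9,\\
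|\E[Q'S_{22}]|&\le(\Lambda^4/\theta)\cdot9\tau=9 .
\end{align*}
By symmetry, the first three bounds also hold with the two indices exchanged. The only remaining terms of $\E[NS]$ are $\E[N_{00}S_{00}]=\|Q\|_2^2$ and $\E[QS_{22}]=\E Q^3\le64\|Q\|_2^3$, where the last step is hypercontractivity. Thus \eqref{eq:cs} becomes
\[
\|Q\|_2^4\le64\|Q\|_2^3+\|Q\|_2^2+48,
\]
which forces $\|Q\|_2\le65$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Lemmas~\ref{lem:level} and~\ref{lem:expand}, with $\rho=1/(2\Lambda r^{1/4})$, give $|t_1|\le3\Lambda r^{1/4}=18Lr^{1/4}$. It remains to treat $r\ge\Lambda^{64}$.

Let $\tau=\Lambda^6/\sqrt r$, and let $V$ be the span of the eigenvectors of $J(N)+J'(N)$ with eigenvalue above $\tau$. Then $\dim V\le2\Lambda^4/\tau$. Write $g=g_V+g_\perp$. The function $\ip{g_V,g'_V}$ lies in the $(1,1)$ block and has norm $\sqrt{\dim V}$, so
\[
|\E[N\ip{g_V,g'_V}]|\le\Lambda\sqrt{2\Lambda^4/\tau}=\sqrt2\,r^{1/4}.
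\]

Now let $\tilde N=\E[N\mid g_\perp,g'_\perp]$, viewed as a kernel on $V^\perp$. It is nonnegative, has mean $1$ and rank at most $r$, and satisfies $\|\tilde N\|_2\le e^L$. This conditional expectation is an $L_2$ contraction. It commutes with the block projections and with derivatives along $V^\perp$. By \eqref{eq:infl}, $J(\tilde N),J'(\tilde N)\preceq\tau I$. Apply Lemma~\ref{lem:quad} to $\tilde N$, and then Lemma~\ref{lem:expand} with $\rho=r^{-1/4}/8$:
\[
|\E[N\ip{g_\perp,g'_\perp}]|=|\E[\tilde N\ip{g_\perp,g'_\perp}]|\le8r^{1/4}+\frac{66}{8}r^{1/4}+\frac{\Lambda^3}{32}\le17r^{1/4}.
\]
Adding the two contributions gives $|t_1|\le20r^{1/4}$.
\end{proof}

\subsection{A Matching Lower Bound}

Let $n\ge2$, $A=0$ and $B=0$, so that $x_t=w_{t-1}$. The control is a traceless symmetric $n\times n$ matrix $U$, with the Frobenius norm. Thus $d=n(n+3)/2-1$ and $d\le n^2\le2d$. The cost is
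\[
c=p^2,\qquad p(x,U)=\lambda_{\max}\begin{pmatrix}0&x^\top\\x&-U\end{pmatrix}.
\]
The matrix is traceless, so $p$ is a gauge of asymmetry at most $n$. It is $\sqrt2$-Lipschitz, so $c$ satisfies Assumption~\ref{as:cost} with $G=4$.

\begin{theorem}\label{thm:lower}
Let the disturbances follow any of the standard laws, and put $\sigma^2=\E\|w_t\|^2$.
\begin{enumerate}
\item There is a memoryless policy $\pi$ with $\bar c(\pi,\beta)\le\beta^2\sigma^2/n$ for every $\beta$.
\item Suppose a policy chooses $U_t$ as an affine function of $w_{t-1}$, with coefficients that may depend on the earlier history. Under \eqref{eq:lds}, it has $\E c(z_t)\ge\sigma^2$ for all $t\ge1$.
\end{enumerate}
Consequently, the ratio in Corollary~\ref{cor:ratio} can be at least $\sqrt d$, and the conclusion of Theorem~\ref{thm:main} fails if $\beta\le d^{1/4}/\sqrt2$ and $\varepsilon<1/(16d)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
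For the first claim, let $\nu=\|x\|/\sqrt n$ and play $U(x)=xx^\top/\nu-\nu I$, with $U(0)=0$. This matrix is traceless. For a unit vector $(a,v)\in\R\times\R^n$,
\[
2a\ip{x,v}-v^\top U(x)v=\nu-\frac{(\nu a-\ip{x,v})^2}{\nu}\le\nu .
\]
Hence $p(x,U(x))\le\|x\|/\sqrt n$.

For the second claim, condition on the earlier history, so that $U_t=U^0+U^1(x)$ with $x=w_{t-1}$ and $U^1$ linear. The test vector $(1,x/\|x\|)/\sqrt2$ gives
\[
\|x\|\,p(x,U_t)\ge\|x\|^2-\frac{x^\top U^0x}{2\|x\|}-\frac{x^\top U^1(x)x}{2\|x\|}.
\]
The middle term has mean zero, because $\E[xx^\top/\|x\|]$ is a multiple of $I$ and $\tr U^0=0$. The last term has mean zero because it is odd in $x$. So $\E[\|x\|p]\ge\sigma^2$, and Cauchy--Schwarz gives $\E p^2\ge\sigma^2$.

At $\beta=1$, the ratio of the two costs is at least $n\ge\sqrt d$. Next, $\|(x,U(x))\|^2=n\|x\|^2$ and $\E\|w_t\|^4\le3\sigma^4$. If $\beta\le d^{1/4}/\sqrt2$, then $\beta^2\le n/2$ and $\pi\in\Pi(\beta,D)$ with $D=n\sigma$. The gap between the two costs is then at least $\sigma^2/2\ge GD^2/(16d)$.
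\end{proof}

The second claim covers affine controllers, disturbance-action policies of any memory, and the algorithm of \cite{ABHKS} itself. The example has trivial dynamics. By Theorem~\ref{thm:main}, no choice of $A$ and $B$ gives a larger order of growth.

\begin{corollary}[Non-Symmetric Pisier Inequality]\label{cor:pisier}
Let $p$ be the gauge of a convex body in $\R^d$ with barycenter at the origin. Every $\R^d$-valued $f\in L_2$ on Gaussian space with $\E f=0$ satisfies
\[
\|p(P_1f)\|_2\le O(d^{1/4})\,\|p(f)\|_2 .
\]
The order $d^{1/4}$ cannot be improved.
\end{corollary}

\begin{proof}
By the classical Minkowski--Radon inequality, such a gauge has asymmetry at most $d$. Apply Lemma~\ref{lem:lin}(c), noting that $\Phi(d+2,\log(d+2))=O(d^{1/4})$.

For sharpness, take $\lambda_{\max}$ on the traceless symmetric $(n+1)\times(n+1)$ matrices, a space of dimension $n(n+3)/2$. Its unit body is invariant under orthogonal conjugation, so its barycenter is $0$. Let $f(g)$ be the matrix associated above with $(g,U(g))$. Then $\E f=0$ and $\lambda_{\max}(f)\le\|g\|/\sqrt n$. Since $U$ is even, $P_1f$ is the matrix associated with $(g,0)$, whose largest eigenvalue is $\|g\|$.
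\end{proof}

\section{Conclusion}

Passing from quadratic to general convex costs weakens the linear benchmark by a factor $\Theta(d^{1/4})$ in the size of the disturbances. The factor is logarithmic for costs given by small linear programs, and a single largest eigenvalue attains the worst case.

Some dependence on accuracy or asymmetry is unavoidable. Take scalar $A=B=0$, Gaussian noise and the cost $u^2+b\,(|x|-u)_+^2$. The policy $u=|x|$ pays $1$, while the best affine cost is unbounded as $b\to\infty$. We have not determined the optimal power of $\log(1/\varepsilon)$, or whether Assumption~\ref{as:noise} can be replaced by log-concavity.

\appendix
\section{Proof of Lemma~\ref{lem:stat}}\label{app}

\begin{proof}
Average $z_t^{\pi,\beta}$ over the random seed. This preserves the dynamics and does not increase any expected convex cost. Write the result as $Z_t(g_{t-1},\dots,g_0)$, and set
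\[
f_t=Z_t(g_{-1},\dots,g_{-t}),\qquad\bar f_T=\frac1T\sum_{t<T}f_t .
\]
The dynamics read $(f_{t+1})^x_+=[A\ B]f_t+\beta w_0$, with $f_0^x=0$. Averaging over $t<T$ gives
\[
(\bar f_T)^x_++\frac1T(f_T)^x_+=[A\ B]\bar f_T+\beta w_0 .
\]
The moment hypothesis implies $\|f_T\|_q=O(T^{1/q})$ and $\limsup_T\|\bar f_T\|_q\le D$. Hence a subsequence of $\bar f_T$ converges weakly in $L_q$ to some $f$ with $\|f\|_q\le D$. The map $f\mapsto f_+$ is a linear isometry, so the limit satisfies \eqref{eq:stat}.

A convex $c$ has an affine minorant. By Fatou's lemma, the convex functional $f\mapsto\E c(f)$ is therefore lower semicontinuous on $L_q$, and hence weakly lower semicontinuous. Together with Jensen's inequality, this gives $\E c(f)\le\limsup_T\E c(\bar f_T)\le\bar c(\pi,\beta)$.
\end{proof}

\end{document}
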